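\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Loss}{\operatorname{Loss}}

\title{Revenue Maximization for Deterministic\\ Diffusion Auctions Is NEXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myerson's auction maximizes revenue from the buyers a seller can reach, and it is easy to compute. A diffusion auction must also persuade those buyers to invite their neighbours. We show that, in dominant strategies, Myerson's theorem has no efficient counterpart on general random networks. Let the seller have three neighbours, let values be i.i.d.\ and uniform on $\{2,3\}$, and let each directed link be present independently with a known probability. Computing the optimal expected revenue of a deterministic, individually rational, truthful auction is then NEXP-hard under Turing reductions. Every deterministic algorithm that runs an optimal auction needs worst-case time $2^{L^{\Omega(1)}}$ on inputs of length $L$, with no complexity assumption. There is no fully polynomial approximation scheme unless $\mathrm{EXP}=\mathrm{NEXP}$, and allowing lotteries leaves the problem PSPACE-hard. When links may be correlated and the network is sampled by a circuit, the deterministic optimum is NEXP-hard to approximate within a small absolute constant, even on trees with at most six buyers. For such sampled networks and values uniform on $[0,1]$, it is NEXP-hard to approximate within an inverse polynomial.
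\end{abstract}

\section{Introduction}

Selling one item to buyers with independent values is the best understood problem in mechanism design. The seller converts bids into virtual values and serves the highest nonnegative one \cite{Mye}. For i.i.d.\ regular values, one more bidder is worth at least as much as this optimization \cite{BK}. Diffusion auctions pursue both gains. They give each participant a reason to pass the sale on to her neighbours, although those neighbours will compete with her.

Huang, Hao, Fan, Guo and Li \cite{HHF} pose the seller's problem of maximizing revenue over individually rational (IR) and dominant-strategy incentive-compatible (DSIC) diffusion auctions. They find that the best reserve price for their mechanism can be manipulated by withholding invitations, and they turn to approximation. This leaves a basic question. Is the optimal diffusion auction a simple object that has not yet been found, or is approximation unavoidable?

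More formally, the seller has a prior over networks and over values, and wants the IR and DSIC mechanism with the largest expected revenue. We prove that this problem is intractable even when all values and all links are independent and the values are i.i.d.\ on two points. The hardness is at the level of nondeterministic exponential time. It therefore gives lower bounds that do not depend on conjectures such as $\mathrm{P}\ne\mathrm{NP}$.

\subsection{Complexity of Optimal Auctions}

Without invitations, optimal single-item auctions for independent, finitely supported values are computable in polynomial time \cite{Mye,Elk}. Hardness is known in richer settings. With many items the problem is \#P-hard \cite{DDT}. With three bidders and correlated values, Papadimitriou and Pierrakos \cite{PP} prove NP-hardness for deterministic auctions, while randomized auctions for explicitly listed priors can be optimized by linear programming \cite{DFK}.

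The work of \cite{PP} is technically the closest to ours. We borrow from it the picture of an auction as a packing of axis-parallel objects in three dimensions. There, an instance is written into a correlated value distribution. Here the value distribution is fixed, and an exponentially large instance must arise from independent links. The source of hardness, many coupled decisions taken on different partial information, resembles that in decentralized control \cite{BGIZ}.

\subsection{Diffusion Auctions}

Li, Hao, Zhao and Zhou \cite{LHZZ} introduced auctions in which a buyer reports both a value and a set of neighbours, together with the information diffusion mechanism (IDM). Truthfulness was characterized in \cite{LHZ}. Guo et al.\ \cite{GHL} show that revenue-maximizing payments are efficiently computable for a \emph{given} efficiently computable allocation rule in either of two monotone classes. Randomized diffusion auctions are studied in \cite{ZLC}. Our results concern the choice of the allocation rule.

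\subsection{Revenue Maximization Problems in Diffusion Auctions}

Zhang, Zheng and Zhao \cite{ZZZ} prove that no mechanism is optimal on all networks at once. They name optimization over a distribution of type profiles as the ultimate goal, and give approximation mechanisms. Bhattacharyya et al.\ \cite{BDD} optimize within a class of referral auctions, though Huang et al.\ \cite{HHF} point out that the resulting mechanism can discourage invitations. The mechanism \texttt{APX-R} of \cite{HHF} adds a reserve price to IDM. For uniform values and $\rho$ direct neighbours, it earns a $1-1/\rho$ fraction of Myerson's revenue on the whole network. Zhou and Zhang \cite{ZZ} find the optimal mechanism for one buyer who may know one other. We know of no earlier complexity lower bound for the general problem.

\subsection{Our Method}

Suppose that the seller offers a low price to a buyer who invited nobody. She must then be equally generous on every network that this buyer could have been hiding. For two-point values we show that such commitments account exactly for the gap to Myerson's revenue, on every network prior (Section~\ref{sec:bench}).

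We then build a network with three brokers, each of whom may know a sub-market that encodes a random string. An offer to a broker without a sub-market can depend on the other two strings, and it binds the seller for all values of the third. It is thus a line in a cube of exponential side. Overlaps between sub-markets determine which lines are profitable, and crossing lines waste money (Sections~\ref{sec:net} and~\ref{sec:hard}). Sections~\ref{sec:apx} and~\ref{sec:unif} use correlated links to obtain larger gaps. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Network prior & I.i.d.\ values & Mechanisms & Error allowed & Hardness\\
\midrule
independent links & $\{2,3\}$ & deterministic & exponentially small & NEXP\\
independent links & $\{2,3\}$ & randomized & exponentially small & PSPACE\\
sampled / listed & $\{2,3\}$ & deterministic & small constant & NEXP / NP\\
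sampled / listed & $U[0,1]$ & deterministic & inverse polynomial & NEXP / NP\\
\bottomrule
\end{tabular}
\caption{Hardness of computing the optimal IR and DSIC revenue.}\label{tab}
\end{table}

\section{Problem Formulation}

A seller $s$ has one item and a known set $e_s$ of $\rho\ge1$ neighbours. Buyer $i$ has a value $v_i$ and a set $e_i$ of buyers whom she can invite. Links are directed. She reports a bid and a subset of $e_i$.

The reports determine a \emph{diffusion graph} $G$. It consists of the set $N(G)$ of buyers reachable from $s$, together with their reported links. We write $|G|=|N(G)|$. For $i\in N(G)$, write $H\preceq_i G$ if $H$ results from deleting some (possibly none) of the links of $i$ and discarding the buyers who become unreachable. These are the graphs that $i$ can produce by withholding invitations. She belongs to all of them.

Except in Section~\ref{sec:unif}, values and bids lie in $[0,3]$, and under the prior the values are i.i.d.\ uniform on $\{2,3\}$ and independent of the network. A \emph{network prior} $P$ is a distribution over diffusion graphs. We consider three descriptions.
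\begin{itemize}
\item An \emph{independent-link prior} gives a rational probability for each ordered pair of buyers. Links are present independently, and $G$ is the reachable part.
\item A \emph{listed prior} lists graphs and their rational probabilities.
\item A \emph{sampled prior} is a circuit that maps a uniformly random integer from a given range to a graph.
\end{itemize}

\subsection{Seller's Problem}

A mechanism maps $G$ and a bid vector $v$ on $N(G)$ to allocations $\pi_i(G,v)\in[0,1]$, of total at most one, and to payments $p_i(G,v)\in\mathbb R$. Negative payments are rewards. It is \emph{deterministic} if $\pi_i\in\{0,1\}$, as in \cite{HHF}. Otherwise $\pi_i$ is a probability and $p_i$ is an expected payment. Put $U_i(G,v)=v_i\pi_i(G,v)-p_i(G,v)$.

\begin{definition}
A mechanism is IR if always $U_i(G,v)\ge0$. It is DSIC if
\[
U_i(G,v)\ \ge\ v_i\,\pi_i(H,(v_i',v_{-i}))-p_i(H,(v_i',v_{-i}))
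\]
for all $G,v,i$, all bids $v_i'$ and all $H\preceq_iG$. On the right, bids are restricted to $N(H)$.
\end{definition}

Let $R(P)$ be the supremum of expected revenue over deterministic IR and DSIC mechanisms. Such a mechanism is \emph{optimal} if it attains $R(P)$. Let $R^{\rm rand}(P)$ be the supremum when lotteries are allowed. An algorithm \emph{runs optimal auctions} if, for each $P$, there is an optimal mechanism whose winner it outputs on every input $(P,G,v)$ with bids in $\{2,3\}$. All algorithms in this paper are deterministic.

\section{Theoretical Benchmark}\label{sec:bench}

The virtual values of $2$ and $3$ are $1$ and $3$. So Myerson's revenue from $n$ buyers is $3-2\cdot2^{-n}$. Averaging this benchmark over the network gives
\[
\OPT(P)=3-2\sum_Gw(G),\qquad w(G)=P(G)\,2^{-|G|}.
\]
Here $w(G)$ is the probability that the graph is $G$ and every value is $2$. We now determine exactly how much of $\OPT(P)$ the seller must give up.

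\subsection{Upper Bound}

\begin{definition}
An \emph{offer system} assigns $y_i(G)\in[0,1]$ to each graph $G$ and each $i\in N(G)$, with $y_i(H)\le y_i(G)$ whenever $H\preceq_iG$. It is \emph{integral} if all entries are $0$ or $1$.
\end{definition}

The number $y_i(G)$ is the share of the item offered to $i$ at unit price $2$ when all other bids are low. The best offer that $i$ can secure by withholding invitations is
\[
a_i(G,v)=\max\{y_i(H): H\preceq_iG,\ v_j\le2\text{ for all }j\in N(H)\setminus\{i\}\},
\]
where $\max\emptyset=0$. Her \emph{exposure} is the rent she collects although another buyer has the high value:
\[
X_i(G)=P(G)\,\E_v\big[a_i(G,v)\,\one\{v_i=3\text{ and }v_j=3\text{ for some }j\in N(G)\setminus\{i\}\}\big].
\]
Let $H\preceq_iG$. The event that $i$ is the only high buyer in $H$, while some buyer outside $H$ is high, gives
\begin{equation}\label{eq:exp}
X_i(G)\ \ge\ y_i(H)\,P(G)\,\big(2^{-|H|}-2^{-|G|}\big).
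\end{equation}
Define
\begin{equation}\label{eq:loss}
\Loss(y)=\sum_G\Big[w(G)\,\Big|1-\sum_iy_i(G)\Big|+\sum_iX_i(G)\Big].
\end{equation}

\begin{proposition}\label{prop:upper}
For an IR and DSIC mechanism, let $y_i(G)=\max_{H\preceq_iG}\pi_i(H,\mathbf2)$, where $\mathbf2$ is the profile of all twos. Then $y$ is an offer system, and the expected revenue is at most $\OPT(P)-\Loss(y)$.
\end{proposition}

\begin{proof}
Monotonicity follows from transitivity of $\preceq_i$. A buyer of value $3$ who produces the input $(H,\mathbf2)$ obtains $\pi_i(H,\mathbf2)+U_i(H,\mathbf2)\ge\pi_i(H,\mathbf2)$. By DSIC and IR, $U_i(G,v)\ge a_i(G,v)$ whenever $v_i=3$. Put $Y(G)=\sum_iy_i(G)$. The buyers' total expected utility is then at least $\sum_G[w(G)Y(G)+\sum_iX_i(G)]$.

Welfare is at most $2\min\{1,Y(G)\}$ when all values are $2$, and at most $3$ otherwise. Revenue is welfare minus utility, and $2\min\{1,Y\}-Y=1-|1-Y|$. The bound follows.
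\end{proof}

\subsection{A Matching Mechanism}

Given an offer system and reports $(G,v)$, apply the first of the following rules that is available.
\begin{enumerate}
\item If some $i$ has $v_i>2$ and $a_i>0$, sell her the share $a_i$ at unit price $2$. If $v_i=3$, also sell her the rest at unit price $3$.
\item If some buyer bids $3$, sell the item to one such buyer at price $3$.
\item Sell as much as possible at unit price $2$ to buyers bidding exactly $2$, giving each at most $a_i$ and serving them in a fixed order.
\end{enumerate}

\begin{proposition}\label{prop:match}
This mechanism is IR and DSIC, pays no rewards, and earns $\OPT(P)-\Loss(y)$. It is deterministic if $y$ is integral.
\end{proposition}

\begin{proof}
Suppose that both $i$ and $j$ qualify in rule 1. Since $a_i>0$ and $v_j>2$, buyer $j$ is missing from some $H\preceq_iG$. So every path to $j$ passes through $i$, and likewise with the roles exchanged. This is impossible, so at most one buyer qualifies. (Compare \cite[Lemma 3]{ZZZ}.)

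The number $a_i$ does not depend on the bid of $i$, and withholding invitations cannot increase it. Whatever she bids, she buys at most $a_i$ at unit price $2$ and anything else at unit price $3$. Her utility is therefore at most $a_i(v_i-2)^+$, and truthful bidding attains this. On values in $\{2,3\}$, both estimates in the proof of Proposition~\ref{prop:upper} are equalities.
\end{proof}

\begin{corollary}\label{cor:exact}
For every network prior, $R(P)=\OPT(P)-\min\Loss(y)$, with the minimum over integral offer systems. For $R^{\rm rand}(P)$ the minimum is over all offer systems. Neither value changes if deficits, or all rewards, are forbidden.
\end{corollary}

\section{A Hard Network}\label{sec:net}

\subsection{Data Structure}

\begin{definition}
A \emph{line-packing instance} has three blocks $x_1,x_2,x_3$ of $k\ge1$ Boolean variables and three CNF formulas $\Phi_1,\Phi_2,\Phi_3$ with nonempty clauses of width at most three. The formula $\Phi_i$ does not mention block $i$. A \emph{line in direction $i$} is a subset of $(\{0,1\}^k)^3$ obtained by fixing the other two blocks. It is \emph{allowed} if they satisfy $\Phi_i$. A \emph{packing} is a set of pairwise disjoint allowed lines.
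\end{definition}

Let $\nu$ be the largest size of a packing. Let $\nu^*$ be its fractional version, in which allowed lines have nonnegative weights and each point carries total weight at most one.

A digraph or formula is \emph{succinct} if its number of arcs or clauses is given in binary and a circuit computes the $j$th one. Parallel arcs are permitted. A \emph{dicut} is the set of arcs leaving a vertex set.

\begin{lemma}\label{lem:dicut}
From a succinct digraph with $m$ arcs one can construct, in polynomial time, a line-packing instance with three allowed lines for each arc, such that:
\begin{enumerate}
\item[(a)] $\nu$ equals $m$ plus the maximum size of a dicut;
\item[(b)] in each maximum packing, the arcs that contribute two lines form a maximum dicut;
\item[(c)] if the underlying graph is bipartite, then $\nu^*=\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode an arc $d$ by its index and all gate values of the circuit on that index. Pad the codes of arcs and vertices with zeros to a common length. Validity of a code and equality of substrings are expressible by clauses of width three. We can thus arrange that the allowed lines are exactly
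\[
A_d=(\operatorname{tail}d,\,d,\,*),\qquad B_d=(*,\,d,\,d),\qquad C_d=(\operatorname{head}d,\,*,\,d).
\]
The line $B_d$ meets $A_d$ and $C_d$. The line $A_d$ meets $C_{d'}$ when $\operatorname{tail}d=\operatorname{head}d'$. There are no other intersections.

Given a dicut, take $A_d$ and $C_d$ for its arcs and $B_d$ for all other arcs. This is a packing. Conversely, given a packing, let $S$ be the set of tails of its lines $A_d$. An arc contributes at most two lines. If it contributes two, they are $A_d$ and $C_d$, and it leaves $S$. This proves (a) and (b).

For (c), colour $A_d$ and $C_d$ by the side containing the tail of $d$, and give $B_d$ the other colour. The intersection graph of the lines is then bipartite, so its edge relaxation for independent sets is integral. That relaxation bounds $\nu^*$ from above.
\end{proof}

We use two standard facts about formulas with three distinct variables in each clause.
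\begin{enumerate}
\item[(F1)] Succinct satisfiability is NEXP-hard. Also, for each language in EXP, an input can be mapped in polynomial time to a satisfiable succinct formula whose first variable equals the answer in every satisfying assignment. Both statements come from the Cook--Levin tableau \cite{PY}, \cite[Ch.~20]{Pap}.
\item[(F2)] There is $\eta>0$ for which it is hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses. This is NP-hard for explicit formulas and NEXP-hard for succinct ones. These are the PCP theorem and its scaled-up form \cite{BFL,ALMSS}, \cite[Ch.~11]{AB}.
\end{enumerate}

We pass from formulas to cuts by the usual not-all-equal gadget. Introduce a variable $f$, and a variable $z_C$ for each clause $C=l_1\vee l_2\vee l_3$. The vertices are the literals. The clause contributes eleven edges: the triangles $\{l_1,l_2,z_C\}$ and $\{\neg z_C,l_3,f\}$, and the edge $\{z,\neg z\}$ for each of the five variables involved.

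Given a cut, call a variable true if it lies opposite $f$. At most nine of the eleven edges are cut, and nine only if $C$ is satisfied. A satisfying assignment attains nine in every gadget, with $z_C=\neg(l_1\vee l_2)$. So the maximum fraction $c$ of edges in a cut obeys
\begin{equation}\label{eq:cut}
c=\tfrac9{11}\ \text{ if and only if the formula is satisfiable},
\end{equation}
and $c\le(9-\eta)/11$ in the negative case of (F2). Replacing each edge by two opposite arcs turns cuts into dicuts of the same size.

\subsection{The Network $P_\alpha$}

Fix a line-packing instance and a rational $\alpha>0$. Add to $\Phi_i$ the clause $z\vee\neg z$ for each variable $z$ outside block $i$. Create a \emph{literal buyer} for each of the $6k$ literals. Create a \emph{clause buyer} for \emph{every} nonempty set of at most three literals, whether or not it occurs in a formula. The seller's neighbours are the brokers $b_1,b_2,b_3$. The links below are independent, and there are no others.

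\begin{center}\small
\begin{tabular}{ll}
\toprule
Buyer & Links, with their probabilities\\
\midrule
broker $b_i$ & relay $r_i$ ($\alpha/(1+\alpha)$); guard $g_i$ ($4/7$)\\
guard $g_i$ & the clause buyers of $\Phi_i$ ($1$)\\
relay $r_i$ & a switch for each variable of block $i$ ($1$); own leaf ($4/5$)\\
switch of $z$ & the literal buyers $z$ and $\neg z$ ($4/5$ each)\\
literal buyer & all clause buyers containing the literal ($1$); own leaf ($4/5$)\\
clause buyer & own leaf ($4/5$)\\
leaf & none\\
\bottomrule
\end{tabular}
\end{center}

The network is acyclic, has $O(k^3)$ buyers, and has at most six buyers on any path. From here to the end of Section~\ref{sec:hard}, all graphs have positive probability unless stated otherwise.

We will repeatedly use one observation. Add to $G$ an absent link of probability $q$, and let the newly reached buyers draw their links. The resulting graphs have total probability $P(G)q/(1-q)$. This factor is $\alpha$ for a relay link, $4/3$ for a guard link, and $4$ for the other uncertain links.

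\subsection{Basic Properties}

Call a buyer \emph{saturated} if all her possible links are present. An offer to her commits the seller on no other graph. Call a graph a \emph{core graph} if it has no saturated buyer.

A core graph contains no guard and no leaf, and each of its switches has at most one link. It is therefore a triple $T=(x_1,x_2,x_3)$. Here $x_i=\bot$ if $r_i$ is absent, and otherwise $x_i$ is a partial assignment of block $i$.

All clause buyers of $\Phi_i$ belong to $T$ exactly when the other two coordinates are full assignments that define an allowed line $\ell$. We then say that $T$ \emph{lies on} $\ell$. The \emph{base} $T_\ell$ is the graph on $\ell$ with $x_i=\bot$, and the other graphs on $\ell$ are \emph{upper graphs}. A base lies on just one allowed line. An upper graph on two allowed lines consists of three full assignments, so it is their point of intersection.

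All bases have the same weight $w(T_\ell)=w_0$, by symmetry. Now add the relay link of $b_i$ to a base in direction $i$. If $m$ literals of block $i$ are reached, the number of new clause buyers is
\[
h(m)=\sum_{j=1}^3\left[\binom{4k}j-\binom{4k-m}j\right].
\]
This does not depend on the line, which is why all possible clauses were included.

Let $\beta$ be the conditional probability that all new buyers have value $2$. Let $\beta'$ be the probability that, in addition, the result is a core graph. Let $\kappa$ be the part of $\beta'$ due to one specified full assignment. A new buyer with a possible leaf contributes a factor $\frac12(\frac15+\frac45\cdot\frac12)=\frac3{10}$ to $\beta$, and $\frac1{10}$ to $\beta'$. Hence
\begin{align*}
\beta&=50^{-k}\sum_{m=0}^{2k}\binom{2k}m4^m\big(\tfrac3{10}\big)^{1+m+h(m)},\\
\beta'&=50^{-k}\sum_{m=0}^{k}\binom km8^m\big(\tfrac1{10}\big)^{1+m+h(m)},\qquad
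\kappa=50^{-k}4^k\big(\tfrac1{10}\big)^{1+k+h(k)}.
\end{align*}
The upper graphs on an allowed line have total weight $\alpha\beta'w_0$. Each one that consists of full assignments has weight $\alpha\kappa w_0$. Put $D=7-5\beta-2\beta'$. Since $\beta'\le\beta\le\frac12$, we have $D>3$. All these numbers are rational and computable in polynomial time.

\section{Exact Revenue Maximization}\label{sec:hard}

\subsection{Computation of the Optimal Revenue}

Let $\mathcal U$ be the set of upper graphs on allowed lines, and put
\[
L_0=\sum_{T\text{ core}}w(T)-\frac13\sum_{T\in\mathcal U}w(T).
\]
For an offer system $y$ and an allowed line $\ell$ in direction $i$, write $y_\ell=y_{b_i}(T_\ell)$. For $T\in\mathcal U$, let $\sigma(T)$ be the sum of $y_\ell$ over the allowed lines on which $T$ lies.

\begin{lemma}\label{lem:lower}
Every offer system, integral or not, satisfies
\begin{equation}\label{eq:lower}
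\Loss(y)\ \ge\ L_0-\frac{w_0(1-\alpha D)}3\sum_\ell y_\ell+\frac{5\alpha\kappa w_0}3\sum_{T\in\mathcal U}(\sigma(T)-1)^+.
\end{equation}
\end{lemma}

\begin{proof}
We first bound the exposures, in three cases.

\emph{Case 1: a buyer $j$ other than a broker.} In each core graph $T$ containing her, she has an absent link of probability $4/5$. Its head can be reached in no other way. Fix such a link and add it. The resulting graphs have total probability $4P(T)$, and each has a new buyer. Their bounds \eqref{eq:exp}, with $H=T$, sum to at least $2w(T)y_j(T)$. Buyer $j$ has at most two uncertain links, so any graph arises from at most two choices of $T$. Therefore
\[
\sum_GX_j(G)\ge\sum_{T\text{ core},\ j\in N(T)}w(T)y_j(T).
\]

\emph{Case 2: broker $b_i$ and a core graph $T$ on no allowed line in direction $i$.} Adding her guard link brings in the guard and at least one clause buyer. By \eqref{eq:exp}, her exposure on the resulting graphs is at least $\frac43\cdot\frac34\,w(T)y_{b_i}(T)=w(T)y_{b_i}(T)$. Deleting the link recovers $T$, so these families are disjoint.

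\emph{Case 3: broker $b_i$ and an allowed line $\ell$ in direction $i$.} Consider all $G$ with $T_\ell\preceq_{b_i}G$. Deleting the links of $b_i$ recovers $T_\ell$, so these families are disjoint from each other and from those in Case 2. The guard link now adds exactly one buyer. Summing \eqref{eq:exp} with $H=T_\ell$ gives $\chi w_0y_\ell$, where
\[
\chi=(1+\alpha)\big(1+\tfrac43\big)-(1+\alpha\beta)\big(1+\tfrac23\big).
\]
This can be refined for each upper graph $T$ on $\ell$. With probability $\frac23w(T)$, the graph is $T$ plus the guard link, and only $b_i$ and $g_i$ have value $3$. On this event $a_{b_i}\ge y_{b_i}(T)$, and we have counted only $y_\ell$. So the exposure on the family is at least
\[
\chi w_0y_\ell+\frac23\sum_{T\text{ upper on }\ell}w(T)\big(y_{b_i}(T)-y_\ell\big).
\]

Now add the first term of \eqref{eq:loss}, for core graphs only. Cases 1 and 2 charge each offer that they cover at rate $w(T)$. By the triangle inequality, these charges pay for deleting those offers from $|1-\sum_jy_j(T)|$. A core graph on no allowed line then contributes $w(T)$, and a base contributes $w_0(1-y_\ell)$.

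For $T\in\mathcal U$, let $\xi\ge0$ be the sum of $y_{b_i}(T)-y_\ell$ over its allowed lines. Including the refinement in Case 3, its contribution is $w(T)$ times
\[
|1-\sigma(T)-\xi|+\tfrac23\xi\ \ge\ \tfrac23(1-\sigma(T))+\tfrac53(\sigma(T)-1)^+.
\]
In the total, the constant term is $L_0$. The coefficient of $y_\ell$ is
\[
w_0\big(\chi-1-\tfrac23\alpha\beta'\big)=-w_0(1-\alpha D)/3.
\]
Finally, $\sigma(T)>1$ occurs only at intersection points, where $w(T)=\alpha\kappa w_0$.
\end{proof}

\begin{lemma}\label{lem:attain}
For each packing there is an integral offer system for which $(y_\ell)$ is the indicator of the packing and \eqref{eq:lower} is an equality.
\end{lemma}

\begin{proof}
Make the following offers.
\begin{enumerate}
\item For each packed line $\ell$ in direction $i$, offer to $b_i$ on all $G$ with $T_\ell\preceq_{b_i}G$.
\item For each $T\in\mathcal U$ on no packed line, choose one of its allowed lines, say in direction $i$. Offer to $b_i$ on $T$ and on $T$ plus her guard link.
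\item On each non-core graph still without an offer, offer to a saturated buyer other than a broker. One exists, since a saturated broker reaches her guard.
\end{enumerate}
Closing these offers upward under the relations $\preceq_j$ adds only graphs of probability zero.

No core graph has two offers, since packed lines are disjoint. Suppose that $T\preceq_{b_i}G$ and $T'\preceq_{b_j}G$, with $T,T'$ core and $i\ne j$. A path from the seller uses only one broker, so every buyer of $G$ occurs with the same links in $T$ or in $T'$. Thus $G$ is a core graph. It follows that each non-core graph has exactly one offer.

The offers of step 1 have exposure exactly $\chi w_0$ per line. Those of step 2 have exposure $\frac23w(T)$, and those of step 3 have none. Every estimate in Lemma~\ref{lem:lower} is therefore tight.
\end{proof}

\begin{proposition}\label{prop:formula}
Let $R_0(\alpha)=\OPT(P_\alpha)-L_0$ and $\alpha_*=1/(D+\kappa)$.
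\begin{enumerate}
\item[(a)] If $\alpha\ge1$, then $R(P_\alpha)=R^{\rm rand}(P_\alpha)=R_0(\alpha)$.
\item[(b)] At $\alpha=\alpha_*$, with $\omega=\alpha\kappa w_0/3$,
\[
R(P_\alpha)=R_0(\alpha)+\omega\nu\ \le\ R^{\rm rand}(P_\alpha)\ \le\ R_0(\alpha)+\omega\nu^*.
\]
\item[(c)] For every optimal mechanism for $P_{\alpha_*}$, the allowed lines $\ell$ whose broker wins on $(T_\ell,\mathbf2)$ form a maximum packing.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\alpha\ge1$ we have $1-\alpha D<0$. So the loss is at least $L_0$, and the empty packing attains it. At $\alpha_*$ we have $1-\alpha D=\alpha\kappa$, and \eqref{eq:lower} becomes
\[
\Loss(y)\ge L_0-\omega\Big(\sum_\ell y_\ell-5V\Big),\qquad V=\sum_{T\in\mathcal U}(\sigma(T)-1)^+.
\]
Lowering the $y_\ell$ by a total of at most $V$ removes every overload, and this can be done integrally when $y$ is integral. Thus $\sum_\ell y_\ell-V$ is at most $\nu^*$, and at most $\nu$ in the integral case. Lemma~\ref{lem:attain} and Corollary~\ref{cor:exact} give (b).

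For an optimal mechanism, the offer system of Proposition~\ref{prop:upper} must have $V=0$ and $\sum_\ell y_\ell=\nu$. Broker $b_i$ has no links in $T_\ell$, so $y_\ell=\pi_{b_i}(T_\ell,\mathbf2)$. This proves (c).
\end{proof}

\subsection{Impossibility of an Efficient Optimal Auction}

\begin{theorem}\label{thm:main}
Let values be i.i.d.\ uniform on $\{2,3\}$. Consider independent-link priors on acyclic networks with $\rho=3$ and depth at most six.
\begin{enumerate}
\item[(a)] Deciding whether $R(P)$ is at least a given rational is in NEXP, and is NEXP-hard under polynomial-time Turing reductions.
\item[(b)] There is $\varepsilon_0>0$ such that no algorithm with time $O(2^{L^{\varepsilon_0}})$, where $L$ is the input length, computes $R(P)$ or runs optimal auctions.
\item[(c)] Unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm approximates $R(P)$ within $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.
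\item[(d)] Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, these priors do not all have optimal mechanisms whose allocation on bids in $\{2,3\}$ is computed by circuits of polynomial size.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For membership, guess an integral offer system on the exponentially many graphs, check monotonicity, and evaluate \eqref{eq:loss}.

For hardness, only three links depend on $\alpha$, so $(1+\alpha)^3R_0(\alpha)$ is a polynomial of degree at most three. By Proposition~\ref{prop:formula}(a), the optimal revenues at $\alpha=1,2,3,4$ determine it. The optimal revenue at $\alpha_*$ then determines $\nu$. By Lemma~\ref{lem:dicut}(a), \eqref{eq:cut} and (F1), this decides an NEXP-hard problem. As $\nu$ is an integer and $\omega$ has polynomial bit length, it suffices to know the five revenues within $2^{-\operatorname{poly}(L)}$. Binary search with threshold queries provides this.

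(c) An approximation scheme would reach this precision in exponential time.

(b) Take a language decidable in time $O(2^{2n})$ but not in time $O(2^n)$, as given by the time hierarchy theorem. Map an input to the satisfiable formula of (F1), then to its digraph, and then to $P_{\alpha_*}$. Let $z$ be the variable that holds the answer.

By Proposition~\ref{prop:formula}(c) and Lemma~\ref{lem:dicut}(b), an optimal mechanism determines a maximum dicut, leaving some set $S$. This cut separates each variable from its negation and gives a satisfying assignment. For the arc $d=(z,\neg z)$, we have $z\in S$ exactly when both $A_d$ and $C_d$ are packed. The same holds for $f$. The answer is yes exactly when $S$ contains just one of $z$ and $f$.

So four runs of the auction, on inputs computable in polynomial time, decide the language. By (a), so do five revenue computations. All these inputs have length at most $n^C$ for a constant $C$ and large $n$. Any $\varepsilon_0<1/C$ gives the claim.

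(d) In polynomial space, enumerate all circuits of the assumed size. For each, test whether the lines it selects as in Proposition~\ref{prop:formula}(c) form a packing, and count them. The largest count is $\nu$.
\end{proof}

Since $2\le R(P)\le3$, additive and relative errors are equivalent here. Part (d) shows that, under its assumption, even unlimited preprocessing cannot always reduce an optimal auction to a short table of reserve prices or virtual values.

\subsection{Randomized Mechanisms}

\begin{theorem}\label{thm:rand}
For the priors of Theorem~\ref{thm:main}, computing $R^{\rm rand}(P)$ is PSPACE-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dicut}(c) and Proposition~\ref{prop:formula}, the same five queries find the maximum dicut size of a succinct bipartite digraph. We show that this is PSPACE-hard.

Take a polynomial-space machine with a unique accepting configuration. Let $\operatorname{next}$ be its transition map on strings of the relevant length, with halting and invalid configurations as fixed points. Join $(x,1)$ to both $(x,0)$ and $(\operatorname{next}(x),0)$, for every string $x$, and replace each edge by two opposite arcs. Add an arc from $(\text{start},0)$ to a new vertex, and an arc from another new vertex to $(\text{accept},0)$. The graph is bipartite.

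A cut containing all the undirected edges puts the vertices $(x,0)$ of each component on one side. It can also collect both extra arcs exactly when the start and accepting configurations are in different components. This happens exactly when the machine does not accept.
\end{proof}

\section{Limits of Approximation}\label{sec:apx}

The revenue gap above is exponentially small. Correlation between links makes it constant, and the networks can then be tiny trees.

We again use three brokers, each carrying either a label or $\bot$. To an oriented edge $d=(u,u')$ with $u\ne u'$, associate seven triples:
\begin{equation}\label{eq:gadget}
\begin{array}{ll}
\text{bases:}&(\bot,u,u),\quad(d,\bot,u),\quad(d,u',\bot),\quad(\bot,u',u');\\
\text{joints:}&(d,u,u),\quad(d,u',u),\quad(d,u',u').
\end{array}
\end{equation}
The \emph{owner} of a base is its broker with $\bot$. Among the bases of all edges, exactly two result from erasing a label of the $j$th joint. They are the $j$th and $(j+1)$st bases above. We denote binary decisions at the four bases by $y_u,y_d,y'_d,y_{u'}$.

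\begin{theorem}\label{thm:apx}
Let values be i.i.d.\ uniform on $\{2,3\}$. There is $\varepsilon_1>0$ such that approximating $R(P)$ within $\varepsilon_1$ is NP-hard for listed priors and NEXP-hard for sampled priors. This holds when $\rho=3$ and every network in the support is a tree with at most six buyers.
\end{theorem}

\begin{proof}
Start from the graph in \eqref{eq:cut}, with its edges oriented arbitrarily. In the tree for a triple, broker $b_i$ with label $x$ knows one buyer, named $(i,x)$. A broker with $\bot$ knows nobody. Each base also has four \emph{blockers}, obtained by attaching a special extra buyer to one of its four non-owners.

Draw a uniformly random edge. Output its bases with relative probabilities $3,6,6,3$, each joint with $4$, and each blocker with twice the number for its base. These numbers sum to $174$. Measure $w$ in units of $1/(174\cdot32)=1/5568$. Given the edge, the bases have weights $3,6,6,3$, each joint has weight $2$, and each blocker has the weight of its base. So $\sum_Gw(G)=96$ units.

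Consider an integral offer system, and let $y_u,y_d,y'_d,y_{u'}$ be its offers to the owners. By \eqref{eq:exp}, an offer to a non-owner causes exposure on a blocker at least equal to the weight of the base. As in Lemma~\ref{lem:lower}, a base and its blockers therefore contribute at least its weight times $1-y$. A joint above owners' offers $y,y'$ has exposure at least $2(y+y')$, and its first term in \eqref{eq:loss} is at least $2yy'$. So the loss is at least the average over edges of
\[
18-y_u-y_{u'}-2y_d-2y'_d+2\big(y_uy_d+y_dy'_d+y'_dy_{u'}\big).
\]
This is attained for every choice of the decisions. Make just these offers on the bases, and close upward. On each joint or blocker left without an offer, offer to a buyer with no links, and close upward again.

The minimum over $y_d,y'_d$ is $16-\one\{y_u\ne y_{u'}\}$. By Corollary~\ref{cor:exact},
\[
R(P)=3-\frac{208-c}{5568},
\]
where $c$ is the maximum cut fraction. The theorem follows from (F2).
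\end{proof}

Since $\mathrm P\ne\mathrm{NEXP}$, sampled priors admit no polynomial-time approximation scheme, unconditionally.

\section{Extension to the Uniform Distribution}\label{sec:unif}

We now treat the main value model of \cite{HHF}. In this section values and bids lie in $[0,1]$, and values are i.i.d.\ uniform and independent of the network. Rewards are allowed and no budget constraint is imposed.

\begin{theorem}\label{thm:unif}
For i.i.d.\ $U[0,1]$ values there is $\varepsilon_2>0$ such that approximating $R(P)$ within additive error $\varepsilon_2/\rho^2$ is NP-hard for listed priors and NEXP-hard for sampled priors.
\end{theorem}

\subsection{A Pointwise Revenue Bound}

Fix a deterministic IR and DSIC mechanism. Call $i$ \emph{active} at $(G,v)$ if $v_i>q_i$, where $q_i=(1-U_i(G,(1,v_{-i})))^+$. Put $\phi_i=(2v_i-1)^+$.

\begin{lemma}\label{lem:active}
If $H\preceq_iG$ and $i$ is active in $H$, then she is active in $G$ at the same values. The expected revenue on $G$ is at most $\E\sum_i\phi_i\one\{i\text{ is the only active buyer}\}$.
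\end{lemma}

\begin{proof}
The first statement is DSIC for value $1$. For the second, fix $v_{-i}$. Truthful bidding gives $U_i=r+(v_i-\tau)^+$, with $r\ge0$ and a winning threshold $\tau\in[0,1]$ \cite{Mye,LHZ}. Then $q_i=(\tau-r)^+\le\tau$, so a winner is almost surely active. The expected payment is
\[
\tau(1-\tau)-r\ \le\ q_i-\tau^2=\E_{v_i}\big[2v_i\pi_i-\one\{i\text{ active}\}\big].
\]
Sum the integrands over $i$. The sum is zero with no active buyer, at most $\phi_i$ if only $i$ is active, and at most zero with two or more.
\end{proof}

\subsection{The Prior and Its Optimal Revenue}

Take the graph in \eqref{eq:cut}, with maximum cut fraction $c$, and give each vertex $u$ a new twin $\bar u$. Fix a rational $\delta\in(0,\frac12]$. Draw a uniformly random edge $\{u,u'\}$. Select $\{u,u'\}$ or $\{\bar u,\bar u'\}$ with probability $\delta/2$ each, and $\{u,\bar u\}$ or $\{u',\bar u'\}$ with probability $(1-\delta)/2$ each. Orient the selected pair at random and form its triples \eqref{eq:gadget}.

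The seller knows the three brokers and $2k$ \emph{markers}, so $\rho=2k+3$. Here $k$ is the bit length of a label. Labels are encoded as $k$-element sets of markers, one from each of $k$ pairs. In a \emph{main graph}, that is, a base or a joint, each broker links to the markers of her label, or to none for $\bot$.

In a base every buyer except the owner is \emph{blocked}. In a joint the markers are blocked. For each blocked buyer there is a \emph{blocker}, in which she has one more link, to a hub who knows a crowd of $M$ further buyers.

Give the bases relative probabilities $1,2,2,1$ and the joints $4$ each. Give each blocker $B$ times the number for its main graph. The total is $Z\le18+18B\rho$, of which the blockers have $Z-18$. Define, from the brokers' values,
\begin{gather*}
\phi^*=\max_{i\le3}\phi_i,\qquad\gamma_i=(5\phi_i-4\phi^*)^+,\\
\Delta=\gamma_1+\gamma_2+\gamma_3-2\phi^*,\qquad\mu=\min\{\gamma_2,\gamma_3\}.
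\end{gather*}
Note that $\max_i\gamma_i=\phi^*$. The numbers $K=\E[14\phi^*+\Delta^+]$ and $\bar\mu=\E[\mu\one\{\Delta>0\}]$ are absolute constants, and $\bar\mu>0$.

\begin{lemma}\label{lem:uup}
$Z\,R(P)\le Z-18+K-\delta\bar\mu(1-c)+18\rho/B+\delta\Pr[0<\Delta<4\delta]$.
\end{lemma}

\begin{proof}
Fix all values and apply the integrand of Lemma~\ref{lem:active} to each graph. It is at most $1$ on a blocker. If a blocked buyer $j$ is active in a main graph, she contributes at most $\phi_j$ there and lowers the bound on her blocker to $\phi_j$. Her net effect per unit of weight is at most $(\phi_j-B(1-\phi_j))^+$, whose expectation is at most $1/B$. So blockers and blocked buyers account for at most $Z-18+18\rho/B$.

For the remainder, let $y_u,y_d,y'_d,y_{u'}$ indicate whether the owners are active in their bases. Assign to each joint one unit of weight from each of its two bases, and subtract $4\phi^*$ from the resulting total. What remains is at most:
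\begin{itemize}
\item $0$, if neither owner is active in her base;
\item $5\phi_i-4\phi^*\le\gamma_i\le\phi^*$, if only owner $i$ is;
\item $\phi_i+\phi_j-4\phi^*\le-2\phi^*$, if both are.
\end{itemize}
If the last case occurs at any of the three joints, their sum is nonpositive. Otherwise no two consecutive decisions equal one. In either event the edge contributes at most $12\phi^*$ plus
\begin{equation}\label{eq:psi}
\Psi=\gamma_1(y_u+y_{u'})+2\max\{\gamma_2(1-y_u),\ \gamma_3(1-y_{u'})\}.
\end{equation}
Averaged over the two orientations, $\Psi$ equals $2\phi^*+\Delta$ if $y_u\ne y_{u'}$. It equals $2\gamma_1$ if both are one, and $2\max\{\gamma_2,\gamma_3\}$ if both are zero. The last two numbers are at most $2\phi^*$, and their mean is $2\phi^*+\Delta-\mu$.

Thus the average of $\Psi$ never exceeds $2\phi^*+\Delta^+$. Suppose that $\Delta\ge4\delta$, and condition on the original edge $\{u,u'\}$. If both vertices differ from their twins, the average is
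\begin{equation}\label{eq:twin}
2\phi^*+\Delta-\delta\mu\,\one\{y_u=y_{u'}\}.
\end{equation}
Otherwise it is at most $2\phi^*+\Delta-(1-\delta)\Delta/2$, which is no larger because $\mu\le1$. At least a $1-c$ fraction of the original edges have $y_u=y_{u'}$. Take expectations, and allow an error of $\delta$ on the event $0<\Delta<4\delta$.
\end{proof}

\begin{lemma}\label{lem:ulow}
$Z\,R(P)\ge Z-18+K-\delta\bar\mu(1-c)-2Z/M$.
\end{lemma}

\begin{proof}
On blockers run a second-price auction in the crowd. This earns $(M-1)/(M+1)\ge1-2/M$.

For main graphs, let $(y_u)$ be a maximum cut and set $y_{\bar u}=1-y_u$. The \emph{leader} is the highest-bidding broker, with ties broken by index. Allocate as follows, and charge threshold prices.
\begin{enumerate}
\item If $\Delta\le0$, the leader wins her own bases and all joints, provided that $\phi^*>0$. There is no other sale.
\item If $\Delta>0$, then $b_1$ wins $(\bot,u,u)$ when $y_u=1$. Broker $b_2$ wins $(d,\bot,u)$ when $y_u=0$ and either $y_{u'}=1$ or $v_2\ge v_3$. Broker $b_3$ wins $(d,u',\bot)$ when $y_{u'}=0$ and either $y_u=1$ or $v_3>v_2$. At most one base below a joint has a sale. Its owner wins the joint, and if there is none the leader does.
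\end{enumerate}

\emph{Bidding.} The region where rule 1 holds with a leader other than $b_i$ is closed under lowering $v_i$. The region where it holds with leader $b_i$ is closed under raising $v_i$. Between them rule 2 applies. There, raising $v_i$ can only create sales on her bases, cancel sales on other bases, and make her the leader. So the allocation is monotone and bidding is truthful.

\emph{Revenue.} Expected revenue equals the winner's expected virtual value. Rule 1 gives a weighted total of $14\phi^*$. Under rule 2 all $\gamma_i$ are positive, and \eqref{eq:psi} and \eqref{eq:twin} are attained. The main graphs therefore yield $K-\delta\bar\mu(1-c)$.

\emph{Invitations.} We extend the mechanism to all graphs. First ignore a broker's links to markers if she reports fewer than $k$ of them. This preserves the set of buyers and the relations $\preceq_i$. Call a buyer \emph{eligible} in a graph of the support if she is unblocked in a main graph or belongs to the crowd of a blocker. On a graph $G$ outside the support, make no sale. Pay $1$ to each $i$ who is eligible in some $H\preceq_iG$, and nothing to the others.

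Outside the support no deviation helps. A paid buyer already has the largest possible utility, and an unpaid buyer can become neither eligible nor paid. Inside the support, withholding links can lead to positive utility only if the buyer is eligible in a strictly smaller graph. Markers and the hub are never eligible, and crowd members have no links. A broker who links to the hub does so only when another broker has $\bot$, so she cannot reach a joint or her own base. Nor can a broker remove another buyer's hub link. The only remaining case is a broker moving from a joint to her own base. Whenever she wins that base she also wins the joint, so her threshold at the joint is no higher. The mechanism is IR and DSIC.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
In the two cases of (F2), the term $\delta\bar\mu(1-c)$ differs by at least $\theta=\delta\bar\mu\eta/11$. Since $\Pr[0<\Delta<4\delta]\to0$ as $\delta\to0$, we can fix $\delta$ so that $\delta\Pr[0<\Delta<4\delta]\le\theta/4$. Choose $B=O(\rho)$ and $M=O(\rho^2)$ so that $18\rho/B$ and $2Z/M$ are also at most $\theta/4$. Lemmas~\ref{lem:uup} and~\ref{lem:ulow} then separate the two cases by at least $\theta/(4Z)=\Omega(\rho^{-2})$. Fixed rational approximations to $K$ and $\bar\mu$ give a separating threshold. The prior can be listed in polynomial time for an explicit formula, and sampled by a polynomial-size circuit for a succinct one.
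\end{proof}

\section{Conclusions and Discussion}

For i.i.d.\ values on two points, the optimal auction among known buyers is immediate. Requiring that buyers be willing to invite one another makes the deterministic problem NEXP-hard, even with independent links. A general theory of optimal DSIC diffusion auctions therefore cannot deliver an efficiently computable rule. Approximation, as in \cite{HHF}, or a restriction on the network prior, is necessary.

These are worst-case results, and they leave room for exact solutions on structured networks. Theorems~\ref{thm:main} and~\ref{thm:rand} use directed links and exponentially small revenue differences. The constant in Theorem~\ref{thm:apx} is small, and Theorem~\ref{thm:unif} needs correlated links. We do not know whether independent links admit a polynomial-time approximation scheme, or whether they remain hard for values uniform on $[0,1]$. The proofs also use dominant strategies throughout, so they do not settle the complexity of optimal Bayesian incentive-compatible diffusion auctions.

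\end{document}
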